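# Limits of MILP-based scalarization methods for multi-objective robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard scalarization methods for uncertain multi-objective problems miss some set-based min–max robust efficient solutions. We ask whether a better method can exist for combinatorial problems with uncertain linear costs. We admit every method that takes a parameter of polynomial length, runs in polynomial time apart from calls to a mixed-integer linear programming (MILP) solver, and returns only robust weakly efficient solutions. For bounded (budgeted) uncertainty, we give a compact MILP formulation that finds all these solutions. For polyhedral uncertainty, no such method finds them all unless the polynomial hierarchy collapses, even for bi-objective shortest paths.

We then determine the exponent of the best approximation factor in the number $k$ of objectives. Consider convex sets of nonnegative costs with positive worst case values and polynomial-time linear optimization. Adding a weighted sum to the max-ordering objective approximates every solution within a factor $3\sqrt k$. Unless the hierarchy collapses, no admitted method achieves $k^{1/2-\varepsilon}$ in general, again even for shortest paths. The uncertainty sets in this lower bound are given implicitly. For explicit polyhedra and general feasible sets we exclude every constant factor under the same assumption.

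*Keywords:* Multiple objective programming; Robust optimization; Scalarization; Computational complexity; Approximation

## 1. Introduction

Decisions with several objectives often have to be taken before their costs are known. There are two main ways to extend min–max robustness to this situation. The *point-based* concept of Kuroiwa and Lee (2012) replaces each objective by its own worst case, which leaves a deterministic multi-objective problem. The *set-based* concept of Ehrgott, Ide, and Schöbel (2014) compares entire outcome sets. It therefore takes into account that the worst cases of different objectives need not occur together.

In deterministic problems, the $\epsilon$-constraint and weighted Chebyshev methods reach every efficient solution. This fails for set-based robust efficiency. Ehrgott et al. (2014) show that the robust weighted sum and $\epsilon$-constraint methods both miss solutions. Chebyshev and $p$-norm scalarizations (Ide, 2014; Bokrantz & Fredriksson, 2017) do not close the gap. Schmidt, Schöbel, and Thom (2019) introduce the min-ordering and max-ordering methods and derive compact MILP formulations for a budget of uncertainty shared by all objectives. The min-ordering method reaches some of the missing solutions, but their Example 14 contains one that it also misses.

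If the effort is disregarded, all solutions can be reached. Bokrantz and Fredriksson (2017) show that a robust efficient solution minimizes a signed distance to its own outcome set. However, evaluating this distance means solving a set containment problem. Eichfelder and Quintana (2024), building on Eichfelder, Quintana, and Rocktäschel (2022), use a sequence of ever larger multi-objective problems. The underlying scheme is exact for finite feasible sets, with a size bound that grows with the number of feasible solutions. It has thus remained open whether some scalarization reaches all robust efficient solutions while keeping formulations of polynomial size.

We answer this question for combinatorial problems. We consider all *MILP-based methods* (Definition 5) that return only robust weakly efficient solutions. The negative results assume that the polynomial hierarchy does not collapse to its second level.

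1. For the discretely and continuously bounded uncertainty sets of Schmidt et al. (2019), one compact MILP formulation finds exactly the set-based robust weakly efficient solutions, for any number of objectives (Theorem 10).
2. For polyhedral uncertainty, every method misses a strictly efficient solution of some bi-objective shortest path instance (Theorem 13). With arbitrarily many objectives and general feasible sets, no method approximates all solutions within a constant factor (Theorem 15).
3. For convex sets of nonnegative costs with positive worst case values and polynomial-time linear optimization, the best factor is $k^{1/2}$ up to an arbitrarily small change of the exponent. An augmented max-ordering method achieves $3\sqrt k$ (Theorem 8). On one class of shortest path instances with implicitly given uncertainty sets, no method achieves $k^{1/2-\varepsilon}$ (Theorem 18).

The obstacle is an order of quantifiers. A solution is efficient if *for every* competitor *there is* a scenario in which the competitor fails to dominate it. It is found by a scalarization if *there is* a parameter for which it is at least as good as *every* competitor. A scalarization that finds all solutions exchanges the two quantifiers.

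Hardness in the polynomial hierarchy is an established argument against compact formulations of a given robust problem (Grüne & Wulf, 2023; Poss, Kurtz, Goerigk, & Henke, 2026). Here it excludes all parametrized families of formulations at once. The hardness of polyhedral containment in high dimension goes back to Freund and Orlin (1985). For deterministic problems, the approximation quality of scalarizations is studied by Bazgan, Ruzika, Thielen, and Vanderpooten (2022) and Helfrich, Herzel, Ruzika, and Thielen (2023). We are not aware of earlier lower bounds that apply to all MILP-based scalarizations for set-based robustness. Further borrowed techniques are credited where we use them.

Section 2 collects definitions and known results. Section 3 introduces MILP-based methods and proves the general upper bound. Section 4 treats bounded, polyhedral and convex uncertainty in turn.

## 2. Preliminaries

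We write $[k]=\{1,\dots,k\}$. Inequalities between vectors are componentwise, and $\mathbb R^k_{\geqq}$ and $\mathbb R^k_>$ are the nonnegative and the positive orthant. The all-ones vector is $\mathbf 1$, the incidence vector of a set $S$ is $\mathbf 1_S$, and $y(S):=\sum_{i\in S}y_i$.

### 2.1. Multi-objective robust combinatorial optimization

**Definition 1.** An *instance* consists of a nonempty feasible set $\mathcal X\subseteq\{0,1\}^n$ and a nonempty compact uncertainty set $\mathcal U\subseteq\mathbb R^{k\times n}$. The outcome of $x$ in scenario $c$ is $z(x,c):=cx$. We put
$$z_{\mathcal U}(x):=\{cx:c\in\mathcal U\},\qquad A(x):=z_{\mathcal U}(x)-\mathbb R^k_{\geqq},\qquad \bar z_i(x):=\max_{c\in\mathcal U}z_i(x,c).$$

Numbers are rational and encoded in binary. The encoding length of an instance is at least $n+k$, and membership in $\mathcal X$ can be tested in polynomial time.

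**Definition 2.** Let $x,x'\in\mathcal X$ and $\alpha\ge1$. We say that $x'$ *strictly dominates* $x$ if $z_{\mathcal U}(x')\subseteq z_{\mathcal U}(x)-\mathbb R^k_>$. It *$\alpha$-covers* $x$ if $z_{\mathcal U}(x')\subseteq\alpha A(x)$, and it *covers* $x$ if this holds for $\alpha=1$.

Following Ehrgott et al. (2014), $x$ is *set-based min–max robust (setMR) weakly efficient* if no solution strictly dominates it. It is *setMR strictly efficient* if no other solution covers it.

Factors $\alpha>1$ are only used with nonnegative costs.

**Definition 3.** We consider three kinds of uncertainty.

1. *Bounded uncertainty* (Schmidt et al., 2019). Given $\hat c\in\mathbb R^{k\times n}$, $\delta\in\mathbb R^{k\times n}_{\geqq}$ and an integer $0\le\Gamma\le kn$, the scenarios are $c_{i,j}=\hat c_{i,j}+\beta_{i,j}\delta_{i,j}$ with $\beta\in\mathcal B^{k\times n}$ and $\sum_{i,j}\beta_{i,j}\le\Gamma$. The set is denoted by $\mathcal U^d$ for $\mathcal B=\{0,1\}$ and by $\mathcal U^c$ for $\mathcal B=[0,1]$.
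2. *Polyhedral uncertainty.* The set $\mathcal U$ is the image of a polytope $\Xi$ under an affine map. The map and a system of inequalities for $\Xi$ are part of the input.
3. A class of instances is *tractable convex* if each $\mathcal U$ is a convex subset of $\mathbb R^{k\times n}_{\geqq}$, if $\bar z(x)>0$ for all $x\in\mathcal X$, and if there is a polynomial-time algorithm that, given an instance of the class and a rational matrix $W$, maximizes $\langle W,c\rangle$ over $\mathcal U$.

### 2.2. Known scalarizations

For $r\in\mathbb R^k$ and $\lambda\in\mathbb R^k_>$, the *min-ordering* and *max-ordering* problems are
$$\min_{x\in\mathcal X}\max_{c\in\mathcal U}\min_{i\in[k]}\lambda_i(z_i(x,c)-r_i)\qquad\text{and}\qquad\min_{x\in\mathcal X}\max_{c\in\mathcal U}\max_{i\in[k]}\lambda_i(z_i(x,c)-r_i).$$
The *weighted sum* problem is $\min_x\max_c\mu^Tz(x,c)$ with $0\ne\mu\ge0$. The *$\epsilon$-constraint* problem minimizes one component of $\bar z(x)$ subject to bounds on the others.

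Optimal solutions of all four problems are setMR weakly efficient. The max-ordering and $\epsilon$-constraint methods cannot find $x$ if $\bar z(x')<\bar z(x)$ for some $x'\in\mathcal X$ (Ehrgott et al., 2014; Schmidt et al., 2019).

### 2.3. The second level of the polynomial hierarchy

The class $\Sigma_2^p$ consists of the problems decidable in nondeterministic polynomial time with an NP oracle, and $\Pi_2^p$ consists of their complements. If $\Pi_2^p\subseteq\Sigma_2^p$, the two classes coincide and the hierarchy collapses to this level.

By a *formula* we mean a conjunction $\varphi(u,v)$ of clauses with three, not necessarily distinct, literals. It has $N$ variables, split into $u\in\{0,1\}^a$ with $a\ge1$ and $v\in\{0,1\}^{N-a}$. It is *true* if for every $u$ some $v$ satisfies all clauses, and *false* otherwise.

**Theorem 4.**

1. (Stockmeyer, 1976; Wrathall, 1976.) *Deciding whether a formula is true is $\Pi_2^p$-complete.*
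2. (Ko & Lin, 1994; see also Haviv, Regev, & Ta-Shma, 2007.) *For some constant $\gamma>0$ it is $\Pi_2^p$-hard to distinguish true formulas from $\gamma$-false ones. Here a formula is $\gamma$-false if, for some $u$, every $v$ violates at least a fraction $\gamma$ of the clauses.*

## 3. MILP-based methods for multi-objective uncertain problems

To include scalarizations that have not been proposed yet, we restrict only the computational effort.

**Definition 5.** An *MILP-based method* for a class of instances is an algorithm that receives an instance $I$ and a bit string $\theta$, the *parameter*, and returns either a feasible solution or nothing. Its running time is polynomial in the length of $I$. It may call, at unit cost, an oracle for the feasibility of mixed-integer linear systems.

A solution is *found* if it is returned for some $\theta$. The method is

- *sound* if all solutions found are setMR weakly efficient,
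- *$\alpha$-complete* if every feasible solution is $\alpha$-covered by a solution found,
- *complete* if it is $1$-complete.

A complete method finds every setMR strictly efficient solution. We do not require that a suitable parameter can be computed. Soundness is what excludes the useless method that returns any feasible solution written into $\theta$.

**Remark 6.** The oracle can answer any question in NP. Suppose a scalarized problem has parameters of polynomial length, and that either its objective can be evaluated or an MILP formulation can be constructed in polynomial time. Then some MILP-based method finds exactly its optimal solutions: append a candidate $x$ to the parameter and use the oracle to check that $x$ is optimal.

For polyhedral uncertainty this covers all four methods of Section 2.2. Definition 5 also admits lexicographic and adaptive combinations of polynomially many such problems. It does not in general admit scalarizations whose evaluation is already NP-hard, such as the worst case Euclidean norm over a polytope.

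### 3.1. An obstruction to completeness

**Lemma 7.** *Suppose that from each formula $\varphi$ one can construct, in polynomial time, an instance of a given class and a solution $x^*$ such that*

1. *if $\varphi$ is true, no solution $x\neq x^*$ $\alpha$-covers $x^*$;*
2. *if $\varphi$ is false, some solution strictly dominates $x^*$.*

*Then the class has no sound $\alpha$-complete MILP-based method unless $\Sigma_2^p=\Pi_2^p$. The factor $\alpha$ may depend on $k$, and it suffices to have property 2 for $\gamma$-false formulas.*

**Proof.** Such a method finds $x^*$ in the first case, by $\alpha$-completeness. It does not find $x^*$ in the second case, by soundness. Whether $x^*$ is found can be decided in $\Sigma_2^p$: guess the polynomially many bits of $\theta$ that the method can read, and run it. Theorem 4 now gives $\Pi_2^p\subseteq\Sigma_2^p$. □

### 3.2. Solutions found with the augmented max-ordering method

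For $\nu,\mu\in\mathbb R^k_>$ consider
$$(\text{P-aug}(\nu,\mu))\qquad\min_{x\in\mathcal X}\ \Phi(x):=\max_{c\in\mathcal U}\max_{i\in[k]}\nu_iz_i(x,c)+\max_{c\in\mathcal U}\sum_{i\in[k]}\mu_iz_i(x,c).$$
This is problem (1) of Schmidt et al. (2019) with reference point $0$. They show that it misses efficient solutions. We bound how far it can miss them. The splitting into small and large coordinates in the proof is in the spirit of the analysis of affine policies by Bertsimas and Goyal (2012).

**Theorem 8.** *Let $\mathcal U\subseteq\mathbb R^{k\times n}_{\geqq}$ be convex and let $x^*\in\mathcal X$ satisfy $\bar z(x^*)>0$. There are $\nu,\mu\in\mathbb R^k_>$ such that every optimal solution of (P-aug$(\nu,\mu)$) $2\sqrt k$-covers $x^*$. On every tractable convex class, these problems yield a sound and $3\sqrt k$-complete MILP-based method.*

**Proof.** Write $\bar z=\bar z(x^*)$. The set $C:=A(x^*)\cap\mathbb R^k_{\geqq}$ is compact and convex. It contains $0$ and the vectors $\bar z_i\mathbf 1_{\{i\}}$, and hence a positive vector. Let $y^*$ maximize $\sum_i\log y_i$ over $C$. The first-order optimality condition gives
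$$\sum_{i\in[k]}y_i/y_i^*\le k\qquad\forall y\in C.\tag{1}$$
Put $\nu_i:=1/\bar z_i$ and $\mu_i:=1/(ky_i^*)$. Then $\Phi(x^*)\le2$.

We claim that, for $t\ge1$, every $x$ with $\Phi(x)\le2t$ $2t\sqrt k$-covers $x^*$. Let $\Phi_1,\Phi_2\ge0$ be the two summands of $\Phi(x)$, so that $\Phi_1\Phi_2\le t^2$. For $y\in z_{\mathcal U}(x)$ let $J:=\{i:y_i>t\sqrt k\,y_i^*\}$. Then $|J|\,t/\sqrt k\le\mu^Ty\le\Phi_2$, which gives $\Phi_1|J|\le t\sqrt k$. Since $y_i\le\Phi_1\bar z_i$ for all $i$,
$$y\ \le\ t\sqrt k\,y^*+\Phi_1\sum_{i\in J}\bar z_i\mathbf 1_{\{i\}}\ \in\ \big(t\sqrt k+\Phi_1|J|\big)C\ \subseteq\ 2t\sqrt k\,C.$$
This proves the claim, and $t=1$ gives the first statement.

Now consider a tractable convex class. By (1), $\bar z_i/k\le y_i^*\le\bar z_i$. We can therefore round each weight up, by a factor of at most $3/2$, to a rational number of polynomial length. An optimal solution for the rounded weights has $\Phi(x)\le3$ for the original weights, so it $3\sqrt k$-covers $x^*$.

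The objective can be evaluated in polynomial time, so Remark 6 applies. The method is sound because strict domination strictly decreases both summands. □

The four methods of Section 2.2 do not give such a guarantee, even when used side by side.

**Example 9.** Let $k=2m$ and let $\Delta$ be the convex hull of the unit vectors in $\mathbb R^m$. Take solutions that consist of one element each, with independent costs and outcome sets
$$z_{\mathcal U}(x^*)=\Delta\times\{\mathbf 1\},\qquad z_{\mathcal U}(x^0)=\{\tfrac12\mathbf 1\},\qquad z_{\mathcal U}(x^j)=\tfrac12\Delta\times\{\tfrac14\mathbf 1+\tfrac m4\mathbf 1_{\{j\}}\}\quad(j\in[m]).$$
As $\bar z(x^0)<\bar z(x^*)$, the max-ordering and $\epsilon$-constraint methods miss $x^*$. For a weighted sum, choose $j$ with the smallest weight in the second block. The value of $x^j$ is then at most half that of $x^*$, which is positive.

For convex outcome sets, the minimax theorem writes the min-ordering value of $x$ as $\min_\tau\max_c\sum_i\tau_i\lambda_i(z_i(x,c)-r_i)$, with $\tau$ ranging over the unit simplex. Every min-ordering optimum is therefore a weighted sum optimum. So none of the four methods finds $x^*$. Yet no other solution $(k/8)$-covers $x^*$.

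## 4. Completeness and approximation for particular uncertainty sets

### 4.1. Bounded uncertainty

We replace the reference point of the max-ordering method by a reference set with its own budget. For $r\in\mathbb R^k$ and $d\in\mathbb R^{k\times\Gamma}_{\geqq}$, and with $\mathcal B$ as in Definition 3, let
$$K(r,d):=\Big\{y\in\mathbb R^k:\ \exists b\in\mathcal B^{k\times\Gamma}\text{ with }\sum_{i,h}b_{i,h}\le\Gamma,\ \ y_i\le r_i+\sum_{h\in[\Gamma]}d_{i,h}b_{i,h}\ \ \forall i\Big\}$$
and
$$(\text{P-set}(r,d))\qquad\min\{\tau:\ x\in\mathcal X,\ z_{\mathcal U}(x)-\tau\mathbf 1\subseteq K(r,d)\}.$$
For $d=0$ this is the max-ordering problem with unit weights. In general it minimizes the signed distance used by Bokrantz and Fredriksson (2017), and part 1 of the next theorem follows their argument. The new point is the compact formulation in part 2.

**Theorem 10.** *Let $\mathcal U=\mathcal U^d$ or $\mathcal U=\mathcal U^c$.*

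1. *A solution is setMR weakly efficient if and only if it is optimal for (P-set$(r,d)$) for some $r,d$. These can be chosen of polynomial length.*
2. *(P-set$(r,d)$) is equivalent to the following MILP, where $i\in[k]$, $j\in[n]$, $h\in[\Gamma]$ and $l,t\in\{0,\dots,\Gamma\}$:*

$$\begin{aligned}
\min\ &\tau\\
\text{s.t. }&\pi_{i,l}+\sigma_{i,l,j}\ge\delta_{i,j}x_j&&\forall i,l,j&&(2)\\
&\sum_j\hat c_{i,j}x_j+l\pi_{i,l}+\sum_j\sigma_{i,l,j}-\tau\le r_i+\sum_hd_{i,h}b_{i,l,h}&&\forall i,l&&(3)\\
&p_{i,t}\ge p_{i-1,t-l}+\sum_hb_{i,l,h}&&\forall i,\ l\le t&&(4)\\
&p_{0,t}=0\ \ \forall t,\qquad p_{k,\Gamma}\le\Gamma&&&&(5)\\
&\pi,\sigma\ge0,\quad b_{i,l,h}\in\mathcal B,\quad x\in\mathcal X.
\end{aligned}$$

*In particular, there is a sound and complete MILP-based method for bounded uncertainty.*

**Proof.** 1. Suppose $x'$ strictly dominates $x$. By compactness, $z_{\mathcal U}(x')+\eta\mathbf 1\subseteq A(x)$ for some $\eta>0$. If $(x,\tau)$ is feasible, then so is $(x',\tau-\eta)$. Hence optimal solutions are weakly efficient.

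Given $x^*\in\mathcal X$, let $r:=\hat cx^*$. Let row $i$ of $d$ consist of the $\Gamma$ largest numbers $\delta_{i,j}x_j^*$, padded with zeros. Then $K(r,d)=A(x^*)$, so $(x^*,0)$ is feasible and every optimal solution covers $x^*$. In a feasible pair $(x,\tau)$ with $\tau<0$, the solution $x$ strictly dominates $x^*$. So $x^*$ is optimal if it is weakly efficient.

2. Fix $x$ and $\tau$. Let $g_i(l)$ be $\sum_j\hat c_{i,j}x_j$ plus the sum of the $l$ largest numbers $\delta_{i,j}x_j$, again padded with zeros. For $r=0$ and unit weights, these are the entries of the matrix $M$ of Schmidt et al. (2019). Let $\Lambda$ be the set of nonnegative integer vectors $(l_1,\dots,l_k)$ with sum at most $\Gamma$.

Under $\mathcal U^d$, the vectors $(g_i(l_i))_{i\in[k]}$ with $(l_i)\in\Lambda$ are outcomes, and every outcome lies below one of them. In the continuous case, $\mathcal U^c=\operatorname{conv}\mathcal U^d$ and $K(r,d)$ is convex. In both cases it therefore suffices to test the containment on these vectors. Define
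$$\chi_{i,l}:=\min\Big\{\sum_hb_h:\ b\in\mathcal B^\Gamma,\ g_i(l)-\tau\le r_i+\sum_hd_{i,h}b_h\Big\}\in[0,\infty].$$
Then $(x,\tau)$ is feasible for (P-set$(r,d)$) if and only if
$$\max_{(l_i)\in\Lambda}\ \sum_{i\in[k]}\chi_{i,l_i}\le\Gamma.\tag{6}$$
Note that (6) forces every $\chi_{i,l}$ to be finite.

By linear programming duality, as in Bertsimas and Sim (2003), the smallest left-hand side of (3) allowed by (2) is $g_i(l)-\tau$. Thus the smallest value of $\sum_hb_{i,l,h}$ allowed by (2) and (3) is $\chi_{i,l}$, independently for each pair $(i,l)$. By induction on $i$, the smallest $p_{i,t}$ allowed by (4) and $p_{0,\cdot}=0$ is the maximum of $\chi_{1,l_1}+\dots+\chi_{i,l_i}$ subject to $l_1+\dots+l_i\le t$. So the constraints of the MILP can be satisfied exactly when (6) holds. □

For $\mathcal U^c$ the formulation has no integer variables besides $x$. A sound and complete method also exists if the scenarios are listed explicitly, since the signed distance to $A(x^*)$ can then be evaluated directly.

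### 4.2. Polyhedral uncertainty

#### 4.2.1. Two objectives

For $k=2$ the outcome sets are polygons, but they can have exponentially many vertices. We use two small linear descriptions of polygons close to a parabola. The first adapts the positional encoding of Matsui (1996). It meets the parabola only at binary points.

**Lemma 11.** *Let $y\in[0,1]^N$, and let $Y_{j,l}\in[0,1]$ satisfy $Y_{j,l}\ge y_j+y_l-1$ for $j<l$. Put*
$$t:=\sum_{j\in[N]}9^{-j}y_j,\qquad s:=\sum_{j\in[N]}9^{-2j}y_j+2\sum_{j<l}9^{-j-l}Y_{j,l},\qquad\Delta_j:=\min\{y_j,1-y_j\}.$$
*Then $s,t\in[0,1/8]$ and $s-t^2\ge\frac14\,9^{-2N}\sum_j\Delta_j$. If $y$ is binary and $Y_{j,l}=y_jy_l$, then $s=t^2$.*

**Proof.** The ranges follow from $\sum_{j\ge1}9^{-j}=1/8$. We have
$$s-t^2=\sum_j9^{-2j}y_j(1-y_j)-2\sum_{j<l}9^{-j-l}(y_jy_l-Y_{j,l}),$$
which gives the last statement. Further, $y_j(1-y_j)\ge\Delta_j/2$ and
$$y_jy_l-Y_{j,l}\le\min\{y_jy_l,\,(1-y_j)(1-y_l)\}\le\Delta_j.$$
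Since $2\sum_{l>j}9^{-j-l}\le9^{-2j}/4$, we obtain $s-t^2\ge\frac14\sum_j9^{-2j}\Delta_j$. □

The second description follows the parabola closely everywhere. It is the relaxed sawtooth approximation of the square (Yarotsky, 2017; Beach, Hildebrand, & Huchette, 2022).

**Lemma 12.** *Let $G_M$ be the set of $(g_0,\dots,g_M)\in[0,1]^{M+1}$ with $g_j\le2g_{j-1}$ and $g_j\le2-2g_{j-1}$ for $j\in[M]$. Put $\psi(g):=g_0-\sum_{j\in[M]}4^{-j}g_j$. Then $g_0^2\le\psi(g)\le1$ on $G_M$. Every $g_0\in[0,1]$ extends to some $g\in G_M$ with $\psi(g)\le g_0^2+4^{-M}$.*

**Proof.** Let $p(w):=w(1-w)$ and $T(w):=\min\{2w,2-2w\}$. Then $4p(w)=T(w)+p(T(w))$, and $w+p(w)$ increases on $[0,1]$. Hence $4p(g_{j-1})\ge g_j+p(g_j)$. Summing with the weights $4^{-j}$ gives
$$\psi(g)-g_0^2=p(g_0)-\sum_{j\in[M]}4^{-j}g_j\ \ge\ 4^{-M}p(g_M)\ \ge\ 0.$$
The first inequality is an equation if $g_j=T(g_{j-1})$ for all $j$. Finally, $\psi(g)\le g_0\le1$. □

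**Theorem 13.** *Consider the bi-objective shortest path problem in series-parallel graphs with nonnegative costs and polyhedral uncertainty. Deciding whether a given path is setMR weakly efficient is $\Pi_2^p$-complete. Unless $\Sigma_2^p=\Pi_2^p$, every sound MILP-based method misses a setMR strictly efficient path in some instance. In particular, no such method is complete.*

**Proof.** The set $z_{\mathcal U}(x)-\mathbb R^k_>$ is convex, and membership in it can be tested by linear programming. So $x$ is weakly efficient if and only if, for every $x'$, some vertex of $\Xi$ gives $x'$ an outcome outside this set. This shows membership in $\Pi_2^p$.

*Construction.* Given a formula $\varphi$, put $\kappa:=9^{-2N}/16$ and $M:=4N+4$, so that $4^{-M}\le\kappa/16$. Let $\Xi$ consist of all $(y,Y,g)$ such that $(y,Y)$ is as in Lemma 11, $g\in G_M$, and the literals of each clause sum to at least $1$. Here $y$ stands for $(u,v)$, and a negated variable has the value $1-y_j$. The polytope contains $(\frac12\mathbf 1,0,0)$.

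The graph has an edge $e^*$ from the source to the sink. Parallel to it runs a chain that consists of an edge $e_0$ followed by pairs of parallel edges $e_j^0,e_j^1$ for $j\in[a]$. The cost vectors are
$$e^*:\begin{pmatrix}g_0\\1-\psi(g)+\kappa(a-\frac12)\end{pmatrix},\qquad e_0:\begin{pmatrix}t\\1-s\end{pmatrix},\qquad e_j^0:\begin{pmatrix}0\\\kappa(1-y_j)\end{pmatrix},\qquad e_j^1:\begin{pmatrix}0\\\kappa y_j\end{pmatrix}.$$
They are nonnegative and affine in $(y,Y,g)$. Let $x^*$ be the path $e^*$. The other paths $x^u$ use the edges $e_j^{u_j}$ for some $u\in\{0,1\}^a$, and have the outcomes
$$\Big(t,\ \ 1-s+\kappa\Big(a-\sum_{j\in[a]}|y_j-u_j|\Big)\Big).\tag{7}$$

*True formulas.* For any $u$, choose a satisfying assignment $y=(u,v)$ and $Y_{j,l}=y_jy_l$. Then (7) equals $(t,\,1-t^2+\kappa a)$. By Lemma 12, an outcome of $x^*$ with $g_0\ge t$ has second component at most $1-t^2+\kappa(a-\frac12)$. So no $x^u$ covers $x^*$, and $x^*$ is strictly efficient.

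*False formulas.* Choose $u$ such that $\varphi(u,\cdot)$ is unsatisfiable. We claim that the second component of (7) is at most
$$1-t^2+\kappa(a-\tfrac34)\tag{8}$$
in every scenario. If $\sum_j\Delta_j\ge\frac14$, then $s\ge t^2+\kappa$ by Lemma 11, and the claim follows.

Otherwise, round $y$ to the nearest binary vector. Every clause has a literal of value at least $\frac13$, and this literal is rounded to $1$ because all $\Delta_j<\frac14$. The rounded vector satisfies $\varphi$, so it differs from $u$ in some position $j\in[a]$. Then $|y_j-u_j|>\frac34$. Together with $s\ge t^2$, this proves the claim.

Given an outcome (7), put $g_0:=t+\kappa/16$. Then $g_0^2\le t^2+\kappa/16$, and Lemma 12 provides $g\in G_M$ with $\psi(g)\le t^2+\kappa/8$. The corresponding outcome of $x^*$ has first component greater than $t$. Its second component is at least $1-t^2+\kappa(a-\frac58)$, which exceeds (8). Hence $x^u$ strictly dominates $x^*$.

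This proves $\Pi_2^p$-hardness. A sound method that finds all strictly efficient paths finds $x^*$ exactly for the true formulas, and the proof of Lemma 7 applies. □

The affine map in Definition 3 is not essential here. One can store the coordinates of $\Xi$ as the costs of additional elements that no feasible solution uses. Then $\mathcal U$ is described by inequalities in the cost space itself.

**Remark 14.** Theorem 13 concerns reaching a solution directly from a parameter. It does not preclude an enumeration in the style of Sylva and Crema (2004).

For polyhedral uncertainty, a vertex of $\Xi$ certifies that one solution does not cover another. Given a list of solutions, we can therefore use the oracle to minimize $\max_i\bar z_i(x)$ over all $x$ not covered by the list. The minimizer is weakly efficient, since a solution strictly dominating it would be uncovered too and have a smaller value. Repeating this step eventually covers all solutions. However, the size of the problems grows with the list, which can become exponentially long.

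#### 4.2.2. Many objectives

If $k$ is part of the input, the obstruction persists for approximation. We use the connection between two-player games and bilinear optimization (Feige & Lovász, 1992; Bellare & Rogaway, 1995).

The *value* of such a game is the largest winning probability of two cooperating players who cannot communicate. We need the parallel repetition theorem of Raz (1998): if a one-round game has value at most $1-\gamma'$, then the value of winning $m$ independent copies played simultaneously is at most $\lambda^m$. Here $\lambda<1$ depends only on $\gamma'>0$ and on the number of possible answers.

**Theorem 15.** *Let $\alpha\ge1$ be a constant. Unless $\Sigma_2^p=\Pi_2^p$, there is no sound $\alpha$-complete MILP-based method for the instances with general feasible sets, polyhedral uncertainty, nonnegative costs and $\bar z>0$, where $k$ is part of the input.*

**Proof.** For a formula $\varphi$ and $u\in\{0,1\}^a$, consider the following game. A clause and one of its variables are drawn uniformly. The first player receives the clause and assigns values to its variables. The second player receives the variable and assigns a value to it. The first answer is *$u$-admissible* if it satisfies the clause and is consistent with $u$. The players win if the first answer is $u$-admissible and the two answers agree.

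If $\varphi(u,\cdot)$ is satisfiable, the value is $1$. Suppose instead that every $v$ violates a fraction $\gamma$ of the clauses, and let $v$ be given by the second player's strategy. On a clause violated by $(u,v)$, any admissible answer differs from $v$ in some variable. So the value is at most $1-\gamma/3$.

Fix a rational $0<\eta<1/(3\alpha)$. Repeating the game a constant number of times in parallel makes the value $1$ in the first case and at most $\eta$ in the second. Admissibility and agreement are now required in every copy.

Let $E$ be the set of question–answer pairs of the first player in the repeated game. For $e\in E$ and a question–answer pair $(b,\tau)$ of the second player, let $w(e,b,\tau)$ be the probability of the two questions if the answers agree, and $0$ otherwise. These numbers do not depend on $u$. Put
$$\Psi(y):=\sum_b\max_\tau\sum_{e\in E}w(e,b,\tau)\,y_e,\qquad Q:=\{y\in\mathbb R^E_{\geqq}:\Psi(y)\le1\}.$$
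The function $\Psi$ is monotone and sublinear. The set $Q$ contains a positive vector, and it is bounded because each $e$ has some $w(e,b,\tau)>0$. It has a linear description of polynomial size with one auxiliary variable for each $b$.

The objectives are indexed by $E$. The elements are the members of $E$, two elements $e_0$ and $e^*$, and $a$ elements of cost zero. The feasible solutions are $x^*=\{e^*\}$ and one solution $x^u$ for each $u$. The solution $x^u$ contains $e_0$, the $u$-admissible pairs in $E$, and the zero-cost elements selected by $u$. The latter make membership in $\mathcal X$ easy to test.

A scenario consists of three independent choices:

- a randomized strategy $p\in[0,1]^E$ of the first player; element $e\in E$ then costs $p_e$ in objective $e$ and nothing in the others;
- a cost vector in $\eta Q$ for $e_0$;
- a cost vector in $3\eta Q$ for $e^*$.

This uncertainty set is polyhedral, and $\bar z>0$. The number $\Psi((p_ex^u_e)_{e\in E})$ is the winning probability of $p$ together with a best strategy of the second player.

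If $\varphi$ is true, every $x^u$ has an outcome $y$ with $\Psi(y)=1>3\eta\alpha$. So it does not $\alpha$-cover $x^*$. If $\varphi$ is $\gamma$-false, some $u$ has $z_{\mathcal U}(x^u)\subseteq2\eta Q$. Adding a positive vector from $\eta Q$ shows that $x^u$ strictly dominates $x^*$. Lemma 7 completes the proof. □

### 4.3. Convex uncertainty

We now show that the exponent $1/2$ in Theorem 8 cannot be improved. We need outcome sets in which a satisfying assignment sticks out by a factor of nearly $\sqrt k$, although linear optimization remains easy.

We encode the assignments by polynomials. A linear objective that favors an encoded assignment then reveals it through list decoding. Dobzinski and Vondrák (2012) used list decoding in this way to obtain hardness results for submodular maximization. Here we also decode from an optimal dual solution, which lets us use one polytope $Q$ on both sides of the comparison.

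#### 4.3.1. A polytope from polynomials

We use two known results.

**Theorem 16.**

1. (Guruswami & Sudan, 1999.) *Let $q>N$ be prime and $T\subseteq\mathbb F_q^2$. The polynomials of degree at most $N$ whose graphs contain more than $\sqrt{N|T|}$ points of $T$ can be listed in time polynomial in $q$.*
2. (Grötschel, Lovász, & Schrijver, 1988, Sections 6.4 and 6.5.) *Let a nonempty polytope be defined by a possibly exponential system of inequalities, each of polynomial length. Suppose a violated inequality of this system can be found in polynomial time for every rational point outside the polytope, and that points inside are recognized. Then for every rational linear objective one can compute, in polynomial time, an optimal solution and the nonzero entries of an optimal dual solution.*

Fix $N$ and a prime $q>N$. A *word* is the graph $S_f\subseteq\mathbb F_q^2$ of a polynomial $f$ of degree less than $N$. A word has $q$ points, and two distinct words share fewer than $N$ points.

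For a nonnegative vector $y$ indexed by $\mathbb F_q^2$, with sorted entries $y_{(1)}\ge y_{(2)}\ge\dots$, define the ordered median function
$$\omega(y):=N\sum_{j=1}^{q^2}\frac{y_{(j)}}{\lfloor\sqrt j\rfloor}=\max_{b\in B}\,\langle b,y\rangle.$$
Here $B$ is the set of all permutations of the vector $(N/\lfloor\sqrt j\rfloor)_{j\in[q^2]}$. The function $\omega$ is monotone and sublinear. From $\sqrt j/2\le\lfloor\sqrt j\rfloor\le\sqrt j$ we get, for all $T\subseteq\mathbb F_q^2$ and $b\in B$,
$$N\sqrt{|T|}\le\omega(\mathbf 1_T)\le4N\sqrt{|T|},\qquad\omega(b)\le\rho_q:=4N^2\big(1+2\lceil\log_2q\rceil\big).\tag{9}$$
Let
$$Q_q:=\{y\ge0:\ \langle b,y\rangle\le1\ \ \forall b\in B,\quad y(S)\le1\ \text{ for all words }S\}.$$
This polytope lies in the unit cube and contains a positive vector. With $y$ it contains all vectors between $0$ and $y$.

**Lemma 17.** *Let $W$ be a rational vector indexed by $\mathbb F_q^2$, and let $h:=\max\{\langle W,y\rangle:y\in Q_q\}$. In time polynomial in $q$ and the length of $W$, one can compute a maximizer and list all words $S$ with $W(S)>\rho_qh$.*

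**Proof.** We first show that, for rational $y\ge0$, the words with $y(S)>\omega(y)$ can be listed in polynomial time. Let $T_j$ be the positions of the $j$ largest entries in a fixed sorting. Put $\zeta_j:=y_{(j)}-y_{(j+1)}\ge0$, where $y_{(q^2+1)}:=0$. Then
$$y=\sum_j\zeta_j\mathbf 1_{T_j}\qquad\text{and}\qquad\omega(y)=\sum_j\zeta_j\,\omega(\mathbf 1_{T_j}).$$
Hence $y(S)>\omega(y)$ implies $|S\cap T_j|>\omega(\mathbf 1_{T_j})\ge\sqrt{Nj}$ for some $j$. It suffices to apply Theorem 16(1) to every $T_j$ and to test the resulting words.

This solves the separation problem for $Q_q$. Check $y\ge0$, and check $\omega(y)\le1$ by sorting. If both hold, every word with $y(S)>1$ is on the list just described.

Theorem 16(2) now gives a maximizer and an optimal dual solution. The latter consists of polynomially many positive multipliers $\mu_b$ and $\lambda_S$ with
$$W\le\sum_b\mu_bb+\sum_S\lambda_S\mathbf 1_S,\qquad\sum_b\mu_b+\sum_S\lambda_S=h.$$
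Put $\tilde y:=\sum_b\mu_bb$. By (9), $\omega(\tilde y)\le\rho_q\sum_b\mu_b$. If a word $S'$ has no positive multiplier and satisfies $\tilde y(S')\le\omega(\tilde y)$, then
$$W(S')\le\tilde y(S')+\sum_S\lambda_S|S\cap S'|\le\rho_q\sum_b\mu_b+N\sum_S\lambda_S\le\rho_qh.$$
So every word we seek either has a positive multiplier or is on the list for $\tilde y$. □

#### 4.3.2. The lower bound

**Theorem 18.** *There is a tractable convex class of shortest path instances in series-parallel graphs with the following property. For every $0<\varepsilon<1/2$, the class has no sound $k^{1/2-\varepsilon}$-complete MILP-based method unless $\Sigma_2^p=\Pi_2^p$.*

**Proof.** An instance is specified by a formula $\varphi$ and a prime $q>2\rho_q$. Its encoding also lists the objectives and the graph defined below. Note that $q>24N^2$.

Let $q'$ be the smallest prime with $q'\ge q^{10}$, so that $q'\le2q^{10}$. Write $Q,\rho$ for $Q_q,\rho_q$ and $Q',\rho'$ for $Q_{q'},\rho_{q'}$. Put $H:=q^2$ and $L:=q^6$. Since $\rho'\le10\rho\le q^2$, we have
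$$4N\sqrt{q'}\le L,\qquad LH\le q',\qquad H^2\rho'\le L,\qquad NH\le L.\tag{10}$$

*Objectives.* There are $k=q^2$ objectives, indexed by $\mathbb F_q^2$. Let $S(u,v)\subseteq\mathbb F_q^2$ be the word whose polynomial has the coefficient vector $(u,v)\in\{0,1\}^N$. For $u\in\{0,1\}^a$ put
$$P_u:=\operatorname{conv}\big(\rho Q\cup\{\mathbf 1_{S(u,v)}:\ (u,v)\text{ satisfies }\varphi\}\big).$$
Linear optimization over $P_u$ takes polynomial time. Indeed, Lemma 17 lists all words that are better than the optimum over $\rho Q$. For each of them we interpolate the polynomial and check whether it encodes a satisfying pair $(u,v)$.

By (9), $\omega(\mathbf 1)\le4Nq\le H$. Also $\mathbf 1(S)=q\le H$ for every word. Hence $\mathbf 1\in HQ$. As $\rho\le H$, it follows that $P_u\subseteq HQ$.

*Graph.* An edge $e^*$ joins the source and the sink and forms the path $x^*$. Parallel to it runs a chain of $q'$ bundles, each with $q'$ parallel edges. We identify the chain edges with $\mathbb F_{q'}^2$. The paths through the chain are then the graphs of all functions $\mathbb F_{q'}\to\mathbb F_{q'}$.

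From now on $f$ and $g$ denote polynomials of degree less than $N$ over $\mathbb F_{q'}$. Let $u(f)\in\{0,1\}^a$ indicate which of the first $a$ coefficients of $f$ are nonzero.

*Uncertainty set.* We define the following sets of cost matrices for the chain edges, where $c_e\in\mathbb R^k$ is the column of edge $e$.

- $\mathcal V_0$ consists of all $c$ for which some $w\in Q'$ satisfies $0\le c_e\le(w_e/H)\mathbf 1$ for all $e$.
- $\mathcal V_f$ consists of all $c$ with $c_e=0$ for $e\notin S_f$ and $c_e=w_ey^e$ for $e\in S_f$, where $y^e\in P_{u(f)}$, $0\le w_e\le1/L$ and $\sum_ew_e\le1$.

The costs of the chain range over the polytope $\mathcal V:=\operatorname{conv}(\mathcal V_0\cup\bigcup_f\mathcal V_f)$. Independently, the cost of $e^*$ ranges over $2\rho Q$. Thus $z_{\mathcal U}(x^*)=2\rho Q$. The set $\mathcal U$ is convex and nonnegative, and it contains a positive matrix.

*The class is tractable convex.* The column of $e^*$ is handled by Lemma 17. It remains to maximize $\langle W,c\rangle$ over $\mathcal V$. Put
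$$\overline W_e:=\sum_i\max\{W_{i,e},0\},\qquad h':=\max_{w\in Q'}\langle\overline W,w\rangle.$$
The maximum over $\mathcal V_0$ is $h'/H$, and Lemma 17 yields a maximizer.

All entries of vectors in $P_u$ lie in $[0,H]$. Every $c\in\mathcal V_f$ therefore satisfies $\langle W,c\rangle\le(H/L)\,\overline W(S_f)$. By (10), $\mathcal V_f$ can improve on $\mathcal V_0$ only if
$$\overline W(S_f)>Lh'/H^2\ge\rho'h'.$$
Lemma 17, applied with $q'$, lists all such $f$. For each of them we maximize $\langle W_e,y^e\rangle$ over $P_{u(f)}$ for every $e\in S_f$. These maxima are nonnegative, and putting weight $1/L$ on the $L$ largest gives the optimum over $\mathcal V_f$. The best of all candidates is optimal over $\mathcal V$.

*True formulas.* Let $x$ be any path through the chain. We show that it has an outcome $y$ with $y(S)\ge q$ for some word $S\subseteq\mathbb F_q^2$.

Suppose first that $x$ shares at least $L$ edges with some $S_f$. Choose $v$ such that $(u(f),v)$ satisfies $\varphi$. Give $L$ of the shared edges the cost $\mathbf 1_{S(u(f),v)}/L$, and all other chain edges the cost $0$. This matrix lies in $\mathcal V_f$ and yields the outcome $\mathbf 1_{S(u(f),v)}$.

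Otherwise, $x(S_f)<L$ for all $f$. By (9) for $q'$ and (10), also $\omega(x)\le4N\sqrt{q'}\le L$. Hence $x/L\in Q'$, and the matrix with columns $x_e\mathbf 1/(LH)$ lies in $\mathcal V_0$. It yields the outcome $(q'/(LH))\mathbf 1\ge\mathbf 1$.

Every vector $y\in\alpha A(x^*)$ satisfies $y(S)\le2\rho\alpha$ for all words $S$. So for $\alpha<q/(2\rho)$, no path other than $x^*$ $\alpha$-covers $x^*$.

*False formulas.* Choose $u$ such that $\varphi(u,\cdot)$ is unsatisfiable. Then $P_u=\rho Q$. Choose $f$ with $u(f)=u$, and let $x$ be the path $S_f$. Its outcomes are as follows.

- Under $\mathcal V_0$ they are at most $w(S_f)\mathbf 1/H\le\mathbf 1/H$, so they lie in $Q$.
- Under $\mathcal V_f$ they lie in $P_u=\rho Q$.
- Under $\mathcal V_g$ with $g\ne f$, the edges of $x$ carry a total weight of at most $N/L$. The outcomes lie in $(NH/L)Q\subseteq Q$.

By convexity, $z_{\mathcal U}(x)\subseteq\rho Q$. Adding a positive vector from $\rho Q$ shows that $x$ strictly dominates $x^*$.

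*Choice of $q$.* We may assume that $\varepsilon$ is rational. Given $\varphi$, take the smallest prime $q$ with $q^{2\varepsilon}>2\rho_q$. For fixed $\varepsilon$ it is polynomially bounded in $N$, so the instance can be constructed in polynomial time. Since
$$k^{1/2-\varepsilon}=q^{1-2\varepsilon}<q/(2\rho),$$
Lemma 7 applies. □

## 5. Conclusion

Whether an MILP-based scalarization can find all set-based robust efficient solutions depends on the uncertainty set. For bounded uncertainty it can, once the reference point is replaced by a reference set with a budget. For polyhedral uncertainty it cannot, even with two objectives, unless the polynomial hierarchy collapses. Under the same assumption, the augmented max-ordering method attains the best possible exponent of $k$ for tractable convex uncertainty.

Several questions remain. The uncertainty sets in Theorem 18 have an optimization algorithm, but we do not give a linear description of polynomial size. For explicit polyhedra we only know that the best factor is $O(\sqrt k)$ and, conditionally, not constant. The reduction in Theorem 13 uses exponentially small coefficients, so it gives no constant approximation gap for two objectives. It would also be useful to know whether sound and complete methods exist for ellipsoids, and for budgets in which one deviation raises several objectives at once.
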